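\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtcolorbox{sgd}[1]{breakable,colframe=gray!50,colback=gray!10,coltitle=black,title=\textbf{#1.}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}

\title{A One-Supermartingale Analysis of SGD\\ for Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic gradient descent (SGD), the fluctuation of the error in one step depends on the current error, which is itself made of earlier fluctuations. Chou, Sandhu, Wang, and Yu break this circle with stopping times. Their main theorem says that, for a strongly convex function and with probability $1-\delta$, the squared distance to the minimizer is $O(\log(1/\delta)/t)$ at a given time $t$, and $O((\log(1/\delta)+\log\log t)/t)$ at all times simultaneously.

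We prove both bounds in about a page, under the same assumptions and with the leading constants $500$ and $1000$ replaced by $4$. The proof rests on one linear inequality for an exponential potential. The first bound follows by taking expectations. The second follows by dividing by $\log^2(t+1)$ and applying Ville's inequality once. The argument needs no unrolling of a recursion, no division into epochs, no mixture, and no union bound.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}
The error of an iterative learning algorithm is a random sequence, and there are two natural high probability guarantees to ask of it. \textit{Last iterate convergence} controls the error at a time fixed in advance. \textit{Strong uniform convergence} controls it along the whole infinite run. The main theorem of Chou, Sandhu, Wang, and Yu~\cite[Theorems~1.1 and~4.1]{CSWY20} gives both guarantees for SGD on strongly convex functions.

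The uniform guarantee is the harder one. The earlier proofs that we know obtain its $\log\log t$ term by proving a family of estimates, one for each scale, and then combining them. In this paper we show that a single explicit supermartingale is enough. The reason can be seen in a puzzle that involves no optimization.

\subsection{A warm-up puzzle about a slowly subsidized gambler}\label{sec:puzzle}
A gambler's fortune $Z_t$ is never negative and has mean below $1$ at every time. In round $t$, it increases by at most $1/(2t)$ in conditional expectation. Which curve does it stay under forever, with probability $1-\delta$?

Markov's inequality and a union bound give a polynomial curve such as $2t^2/\delta$. However, the subsidies of the first $t$ rounds add up to only about $\frac12\log t$, and we will see in Section~\ref{sec:convergence} that a constant times $\log^2(t+1)/\delta$ suffices. On a logarithmic scale, this is the difference between $\log t$ and $\log\log t$.

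\subsection{The problem: SGD for strongly convex functions}\label{sec:setup}

\begin{sgd}{The setting}
The domain $\cW$ is a closed convex subset of a Euclidean space. The function $F:\cW\to\Real$ has minimizer $\bw^*$ and is $\lambda$-strongly convex, meaning that
\begin{equation}\label{eq:sc}
F(\bw')\geq F(\bw)+\bg^\top(\bw'-\bw)+\frac{\lambda}{2}\|\bw'-\bw\|^2
\end{equation}
whenever $\bw,\bw'\in\cW$ and $\bg$ is a subgradient of $F$ at $\bw$. No smoothness is assumed. From an arbitrary $\bw_0\in\cW$, SGD with learning rate $1/(\lambda t)$ computes
\[
\bw_t=\textsf{Proj}_{\cW}\left(\bw_{t-1}-\frac{\hat{\bg}_t}{\lambda t}\right),\qquad t=1,2,\dots
\]
The oracle's answer satisfies $\|\hat{\bg}_t\|\leq G$ almost surely, and its mean given the past is a subgradient of $F$ at $\bw_{t-1}$. The error is $X_t:=\|\bw_t-\bw^*\|^2$.
\end{sgd}

\begin{theorem}[Convergence of SGD]\label{thm:main}
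In the setting above, the following hold for every $\delta\in(0,1)$.
\begin{enumerate}
\item (Last iterate convergence) For every $T\in\N$,
\[
\Pr\left[X_T>\frac{4G^2\left(\log\frac1\delta+\frac12\right)}{\lambda^2T}\right]<\delta\,.
\]
\item (Strong uniform convergence)
\[
\Pr\left[\exists t\in\N,\ X_t>\frac{4G^2\left(\log\frac1\delta+2\log\log(t+1)+2\right)}{\lambda^2t}\right]<\delta\,.
\]
\end{enumerate}
\end{theorem}

The bounds in~\cite{CSWY20} have larger leading constants and no additive ones. We recover them in exactly that form. Below, $c=1$ corresponds to their Theorem~1.1 and $c=2$ to their Theorem~4.1.

\begin{corollary}[The bounds of~\cite{CSWY20}]\label{cor:original}
Let $T\in\N$ and $c\in\{1,2\}$. Then
\begin{align*}
\Pr\left[X_T>\frac{500G^2\log\frac1\delta}{\lambda^2T}\right]&<\delta&&\text{for }0<\delta\leq e^{-1/498}=0.99799\ldots,\\
\Pr\left[\exists t\in\N,\ X_t>\frac{1000G^2\left(\log\frac1\delta+c\log\log(t+1)\right)}{\lambda^2t}\right]&<\delta&&\text{for }0<\delta\leq e^{-1/1000}(\log2)^c.
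\end{align*}
\end{corollary}

These two bounds are stated in~\cite{CSWY20} without an upper limit on $\delta<1$, but a limit is needed. Appendix~\ref{app:range} shows that the second is false for every $\delta<1$ outside our range, and that the first is false for $e^{-1/500}=0.99800\ldots<\delta<1$. We do not decide whether the particular constant $500$ works on the remaining interval, whose length is below $10^{-5}$.

\subsection{Avoiding the chicken and egg problem using an additive drift}\label{sec:idea}
The noise that enters $X_t$ at step $t$ has size about $\sqrt{X_{t-1}}/t$. An analysis that sums the noise over time therefore needs bounds on the earlier errors before it can bound the error. This is called the \textit{chicken and egg problem} in~\cite{HLPR19,CSWY20}.

We never form this sum. Within each step, the variance of the noise and the pull toward $\bw^*$ are both controlled by multiples of $X_{t-1}$, so an exponential potential can set one against the other. For $\lambda=G=1$, we show that $Z_t=\exp((tX_t-2)/4)$ satisfies
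\[
\Exp[Z_t\mid\text{past}]\leq\left(1-\frac1{2t}\right)Z_{t-1}+\frac1{2t}\,.
\]
Thus $Z_t$ is the gambler's fortune from Section~\ref{sec:puzzle}. It matters that the loss $1/(2t)$ is \textit{added}. A loss of a factor $e^{1/(2t)}$ per step would compound to a power of $t$, and one would have to restart the argument on successive intervals to reach $\log\log t$.

\subsection{Related work}\label{sec:related}
The uniform rate, over a finite horizon, is due to Rakhlin, Shamir, and Sridharan~\cite{RSS12}, and the last iterate rate to Harvey, Liaw, Plan, and Randhawa~\cite{HLPR19}. Chou et al.~\cite{CSWY20} derive both from a general stopping time framework. They also apply that framework to streaming PCA and linear bandits, which we do not revisit. Later uniform bounds include~\cite{CFW25,PRS25,ALBJ26,BR26}. The closest work to ours is that of Chen, Feng, and Wang~\cite{CFW25}, which we discuss in Section~\ref{sec:comparison}.

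Each of our ingredients has a history. Recursive bounds on the exponential moments of the SGD error appear in~\cite{HLPR19,BJK22,CFW25}. Chen, Maguluri, and Zubeldia~\cite{CMZ23} combine such a bound with Ville's inequality and obtain a uniform rate of order $(\log t)/t$. Linear drift inequalities for exponential potentials go back at least to Hajek~\cite{Haj82}. Dividing by increasing weights in a maximal inequality is the device of H\'ajek and R\'enyi~\cite{HR55} and Chow~\cite{Cho60}, and compensating a summable drift to get a supermartingale is that of Robbins and Siegmund~\cite{RS71}. Our contribution is the observation that, once the drift is in additive form, these devices give the $\log\log t$ rate directly.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} states the two textbook inequalities that we use. Section~\ref{sec:sgd} contains the whole proof, followed by a comparison with earlier ones. The appendices, on which the proof does not depend, treat the range of $\delta$ and the best leading constant.

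\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Logarithms are natural and $\N=\{1,2,\dots\}$. We write $\cF_t$ for the $\sigma$-algebra generated by $\bw_0,\hat{\bg}_1,\dots,\hat{\bg}_t$.

\begin{lemma}[Hoeffding's lemma~\cite{Hoe63}]\label{lem:hoeffding}
If $|Y|\leq b$ almost surely, then $\Exp[e^{sY}]\leq\exp(s\Exp[Y]+s^2b^2/2)$ for every $s\in\Real$.
\end{lemma}

\begin{lemma}[Ville's inequality~\cite{Vil39}]\label{lem:ville}
If $\{S_t\}_{t\in\N}$ is a non-negative supermartingale, then $\Pr[\exists t\in\N,\ S_t\geq a]\leq\Exp[S_1]/a$ for every $a>0$.
\end{lemma}

\section{Our Analysis of SGD}\label{sec:sgd}
We may assume $\lambda=G=1$. To see this, multiply the points of $\cW$ by $\lambda/G$, the values of $F$ by $\lambda/G^2$, and the oracle's answers by $1/G$. The result is an instance with $\lambda=G=1$ whose error is $\lambda^2X_t/G^2$.

\paragraph{Section structure.}
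Section~\ref{sec:drift} proves the drift inequality and Section~\ref{sec:convergence} deduces Theorem~\ref{thm:main}. Section~\ref{sec:constants} does the arithmetic for Corollary~\ref{cor:original}, and Section~\ref{sec:comparison} compares proofs.

\subsection{Drift of the exponential potential}\label{sec:drift}

\begin{lemma}\label{lem:drift}
Let $Z_t=\exp\left((tX_t-2)/4\right)$ for $t\geq0$. For every $t\in\N$,
\[
\Exp[Z_t\mid\cF_{t-1}]\leq\left(1-\frac1{2t}\right)Z_{t-1}+\frac1{2t}\,.
\]
\end{lemma}

\begin{proof}
Let $Y_t=\hat{\bg}_t^\top(\bw_{t-1}-\bw^*)$. Projecting onto $\cW$ does not increase the distance to $\bw^*$, so
\begin{equation}\label{eq:step}
tX_t\leq t\,\|\bw_{t-1}-\bw^*-\hat{\bg}_t/t\|^2\leq tX_{t-1}-2Y_t+\frac1t\,.
\end{equation}
We also have
\begin{equation}\label{eq:Y}
|Y_t|\leq\sqrt{X_{t-1}}\qquad\text{and}\qquad\Exp[Y_t\mid\cF_{t-1}]\geq X_{t-1}\,.
\end{equation}
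The first is Cauchy--Schwarz. For the second, add~\eqref{eq:sc} from $\bw_{t-1}$ to $\bw^*$, with subgradient $\Exp[\hat{\bg}_t\mid\cF_{t-1}]$, and~\eqref{eq:sc} from $\bw^*$ to $\bw_{t-1}$, with subgradient $0$.

By~\eqref{eq:Y} and Hoeffding's lemma for the conditional law of $Y_t$,
\[
\Exp[e^{-Y_t/2}\mid\cF_{t-1}]\leq e^{-X_{t-1}/2+X_{t-1}/8}=e^{-3X_{t-1}/8}\,.
\]
Together with~\eqref{eq:step}, this gives
\[
\Exp[Z_t\mid\cF_{t-1}]
\leq\exp\left(\frac{(t-\frac32)X_{t-1}-2(1-\frac1{2t})}{4}\right)
\leq Z_{t-1}^{1-\frac1{2t}}
\leq\left(1-\frac1{2t}\right)Z_{t-1}+\frac1{2t}\,.
\]
The second inequality uses $t-\frac32\leq(1-\frac1{2t})(t-1)$, and the third is the weighted AM--GM inequality.
\end{proof}

\subsection{Convergence analysis}\label{sec:convergence}

\paragraph{Last iterate convergence.}
Here we take expectations in Lemma~\ref{lem:drift}.

\begin{proof}[Proof of item 1 of Theorem~\ref{thm:main}]
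Since $Z_0=e^{-1/2}<1$, Lemma~\ref{lem:drift} and induction give $\Exp[Z_t]<1$ for all $t$. By Markov's inequality,
\[
\Pr\left[TX_T>4\log\tfrac1\delta+2\right]=\Pr\left[Z_T>1/\delta\right]<\delta\,.\qedhere
\]
\end{proof}

\paragraph{Strong uniform convergence.}
Here we solve the puzzle of Section~\ref{sec:puzzle}.

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:main}]
For $t\in\N$, let
\[
h_t=\log(t+1)\qquad\text{and}\qquad S_t=\frac{Z_t}{h_t^2}+\frac1{h_t}\,.
\]
For $t\geq2$ we have $\frac1{2t}\leq\frac1{t+1}\leq h_t-h_{t-1}$, so Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:super}
\Exp[S_t\mid\cF_{t-1}]
\leq\frac{Z_{t-1}+h_t-h_{t-1}}{h_t^2}+\frac1{h_t}
\leq\frac{Z_{t-1}}{h_{t-1}^2}+\frac{h_t-h_{t-1}}{h_th_{t-1}}+\frac1{h_t}
=S_{t-1}\,.
\end{equation}
Thus $\{S_t\}$ is a non-negative supermartingale, and $\Exp[S_1]<(\log2)^{-2}+(\log2)^{-1}<4<e^{3/2}$. By Ville's inequality, with probability greater than $1-\delta$ we have $Z_t/h_t^2\leq S_t<e^{3/2}/\delta$ for all $t\in\N$. Taking logarithms, on this event
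\[
tX_t<4\left(\log\tfrac1\delta+2\log\log(t+1)+2\right)\qquad\text{for all }t\in\N\,.\qedhere
\]
\end{proof}

\subsection{Recovering the original constants}\label{sec:constants}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Let $L=\log(1/\delta)$. If $L\geq1/248$, which covers every $\delta\leq0.995$, then $4L+2\leq500L$ and the first bound follows from Theorem~\ref{thm:main}. For $1/498\leq L<1/248$ the mean suffices. By~\eqref{eq:step} and~\eqref{eq:Y}, $\Exp[tX_t]\leq(t-2)\Exp[X_{t-1}]+1/t$, so $\Exp[tX_t]\leq1$ by induction. Hence $\Pr[TX_T>500L]\leq1/(500L)<1-L\leq\delta$.

In the second bound, the condition on $\delta$ says that $1000(L+c\log\log2)\geq1$. Since~\eqref{eq:Y} gives $X_1\leq\sqrt{X_1}$, we have $X_1\leq1$, and the threshold is not exceeded at $t=1$. The condition also gives $L>-\log\log2>1/3$. For $t\geq2$ we have $\log\log(t+1)>0$, and therefore
\[
4(L+2\log\log(t+1)+2)\leq28L+8\log\log(t+1)\leq1000(L+c\log\log(t+1))\,.
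\]
Item 2 of Theorem~\ref{thm:main} now applies.
\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:comparison}
The proof in~\cite{CSWY20} unrolls the recursion, stops the resulting noise process, and bounds its increments, conditional means, and conditional variances. It then applies Freedman's inequality and removes the stopping time with a separate lemma. For the uniform bound, this is done on every dyadic interval and followed by a union bound. The proof in~\cite{RSS12} combines a variance-adaptive form of Freedman's inequality with an induction over time. Pham, Rinaldo, and Sarkar~\cite{PRS25} prove a maximal inequality on intervals and stitch the intervals together. The recent papers~\cite{ALBJ26,BR26} feed time-uniform boundaries, built by stitching, mixing, or betting, into a recursively defined envelope. These last three papers also pursue goals that we do not, namely more general recursions and data-dependent bounds.

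The shortest earlier route that we know is that of Chen, Feng, and Wang~\cite{CFW25}. It is written for smooth unconstrained problems with sub-Gaussian noise, but its outline makes sense in the present setting too. It has five steps.
\begin{enumerate}
\setlength\itemsep{0mm}
\item Bound the conditional moment generating function for one step, over a range of parameters.
\item Unroll this bound backward from the horizon, check that the parameter stays in range, and estimate the resulting sum of products. This gives the last iterate bound.
\item Divide the exponential potential by a power of $t$ to get a supermartingale.
\item Apply Ville's inequality on each block $[2^m,2^{m+1})$, using step 2 at its left endpoint.
\item Distribute the failure probability over the blocks and take a union bound.
\end{enumerate}
Lemma~\ref{lem:drift} is step 1 at a single parameter value, followed by AM--GM. After that, step 2 reduces to the fact that averaging a number below $1$ with $1$ keeps it below $1$. Steps 3--5 are replaced by~\eqref{eq:super} and one use of Ville's inequality. For the last iterate, our argument is thus a streamlined form of the known exponential moment proof. For the uniform bound, it removes the decomposition into scales altogether.

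\appendix

\section{Details on the Range of the Failure Probability}\label{app:range}
One example shows that both bounds in Corollary~\ref{cor:original} need an upper limit on $\delta$. Let $F(\bw)=\|\bw\|^2/2$ on the unit disc in $\Real^2$, and let $\bw_0=\bw^*=0$. At $\bw$, the oracle returns $\bw\pm\bv$ with a fair sign, where $\bv\perp\bw$ and $\|\bv\|^2=1-\|\bw\|^2$. Thus $\lambda=G=1$.

Before projection, the $t$-th iterate has squared norm $(1-1/t)^2X_{t-1}+(1-X_{t-1})/t^2\leq1$. So the projection never acts, and $X_t=(1-2/t)X_{t-1}+1/t^2$ on every run. It follows that
\[
X_1=1\qquad\text{and}\qquad t(t-1)X_t=\sum_{s=1}^t\left(1-\frac1s\right),\quad\text{so that}\quad tX_t\to1\,.
\]
If $\delta>e^{-1/500}$, then $500\log(1/\delta)<1$, and the first event in Corollary~\ref{cor:original} is certain for all large $T$. If $\delta>e^{-1/1000}(\log2)^c$, then the second threshold is below $1$ at $t=1$, and the second event is certain.

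\section{Details on the Best Leading Constant}\label{app:sharp}
The constants in Section~\ref{sec:sgd} were chosen for readability. With a free parameter, the same proof gives the optimal coefficient of $\log\log t$.

\begin{theorem}\label{thm:sharp}
In the setting of Section~\ref{sec:setup}, almost surely
\[
\limsup_{t\to\infty}\frac{tX_t}{\log\log t}\leq\frac{2G^2}{\lambda^2}\,,
\]
and the constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
Assume $\lambda=G=1$. Fix $\epsilon\in(0,1)$, and let $\theta=(1-\epsilon)/2$ and $Z_t=\exp(\theta(tX_t-1/\epsilon))$. By~\eqref{eq:step}, \eqref{eq:Y}, and Hoeffding's lemma with $s=-2\theta$,
\[
\Exp[Z_t\mid\cF_{t-1}]\leq\exp\left(\theta\left((t-1-\epsilon)X_{t-1}-\frac1\epsilon+\frac1t\right)\right)\leq Z_{t-1}^{1-\epsilon/t}\leq\left(1-\frac\epsilon t\right)Z_{t-1}+\frac\epsilon t\,.
\]
With $h_t=\log(t+1)$ as before, for $t\geq2$ the mean value theorem gives
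\[
\frac{\epsilon}{t\,h_t^{1+\epsilon}}\leq\frac{2\epsilon(h_t-h_{t-1})}{h_t^{1+\epsilon}}\leq\frac2{h_{t-1}^{\epsilon}}-\frac2{h_t^{\epsilon}}\,.
\]
Hence $Z_t/h_t^{1+\epsilon}+2/h_t^\epsilon$ is a non-negative supermartingale, and by Ville's inequality it is almost surely bounded. Taking logarithms shows that the limit superior is at most $2(1+\epsilon)/(1-\epsilon)$. Now let $\epsilon\to0$ along a sequence.

For optimality, take $F(w)=w^2/2$ on $[-a,a]$ and $\hat g_t=w_{t-1}-\xi_t$, where the $\xi_t$ are independent fair signs. Here $\lambda=1$ and $G=1+a$. By the first part $w_t\to0$ almost surely, so the projection eventually stops acting. From then on $tw_t=(t-1)w_{t-1}+\xi_t$, so $tw_t-\sum_{s\leq t}\xi_s$ is eventually constant. The law of the iterated logarithm~\cite{Khi24} states that $\limsup_t(\sum_{s\leq t}\xi_s)^2/(t\log\log t)=2$ almost surely. Therefore $\limsup_t tX_t/\log\log t=2=2G^2/(1+a)^2$, and $a>0$ can be arbitrarily small.
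\end{proof}

\end{document}
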